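Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A Short Proof of Bootstrap Validity for Spectral Projectors of Gaussian Sample Covariance Matrices

**Abstract**—For a centered Gaussian sample in $\mathbb R^p$ with covariance matrix $\mathbf\Sigma$, the bootstrap with $\mathcal N(1,1)$ weights yields a confidence ball in the Frobenius norm for a spectral projector of $\mathbf\Sigma$. A. Naumov, V. Spokoiny, and V. Ulyanov bounded its coverage error in the case where the limiting covariance of the sample projector has rank at least two. This note gives a short self-contained proof of their theorem. The bootstrap statistic is coupled with a Gaussian quadratic form independent of the data, and the coupling error is controlled by a mean of conditionally independent scalar variables. No Gaussian comparison theorem or matrix Bernstein inequality is used. Under the same assumptions, the proof removes two of the three terms of the original bound and its explicit dependence on $p$.

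Let $X_1,\dots,X_n$ be independent identically distributed (i.i.d.) centered Gaussian vectors in $\mathbb R^p$ with covariance matrix $\mathbf\Sigma$. Let $w_1,\dots,w_n$ be i.i.d. $\mathcal N(1,1)$ weights independent of $\mathbf X=(X_1,\dots,X_n)$. The sample covariance matrix and its bootstrap version are

$$
\hat{\mathbf\Sigma}\overset{\rm def}{=}\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad
\mathbf\Sigma^\circ\overset{\rm def}{=}\frac1n\sum_{i=1}^nw_iX_iX_i^\top .
$$

Throughout, $\mathbb P$ is the joint probability and $\mathbb P^\circ=\mathbb P(\cdot\,|\,\mathbf X)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the Frobenius norm, and $\lesssim$ for an inequality up to an absolute constant.

A normal approximation for the squared Frobenius distance between spectral projectors of $\hat{\mathbf\Sigma}$ and $\mathbf\Sigma$ is due to Koltchinskii and Lounici [1]. Naumov, Spokoiny, and Ulyanov [2] estimated the quantiles of this distance by means of $\mathbf\Sigma^\circ$ and bounded the resulting coverage error. Their proof [3] combines a perturbation expansion, matrix concentration inequalities, and a comparison theorem for Gaussian measures on balls (see also [4]). The comparison requires a nuclear norm estimate for a random covariance matrix, which is obtained by truncating the spectrum.

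A Bayesian procedure was studied in [5], and tests based on a different norm in [6]. Jirak and Wahl [7] obtained bootstrap approximations under moment conditions, using relative perturbation bounds, Fuk–Nagaev inequalities for random operators, and distributional approximations in Hilbert space. Their results cover non-Gaussian data, which are not treated here. For sums of independent vectors, the bootstrap on balls was analyzed by Stein's method in [8].

In this note, the theorem of [2] is derived from the following observation. Given the data, the linearized bootstrap statistic is a Gaussian vector with a covariance of the form $n^{-1}\sum V_iV_i^\top$. Its squared norm can therefore be written as $n^{-1}\sum\langle V_i,\zeta\rangle^2$, where $\zeta$ is standard normal and independent of the data. If we now *fix $\zeta$ and let the data vary*, this is an ordinary mean of i.i.d. real variables. The resulting proof

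(i) needs neither a Gaussian comparison theorem nor a central limit theorem;

(ii) involves no nuclear norm estimate and no truncation of the spectrum;

(iii) controls all sample means by one elementary fourth-moment inequality; and

(iv) linearizes the projector by two matrix identities, without contour integrals or series.

To state the result, let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\mathbf\Sigma$, with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_p$, and let $\mu_1>\dots>\mu_q$ be the distinct eigenvalues. Fix $r$ and put

$$
\Delta_r=\{j:\sigma_j=\mu_r\},\quad m_r=|\Delta_r|,\quad
\mathbf P_r=\sum_{j\in\Delta_r}\mathbf u_j\mathbf u_j^\top,\quad
\bar g_r=\min_{s\ne r}|\mu_r-\mu_s|.
$$

The projectors $\hat{\mathbf P}_r$ and $\mathbf P_r^\circ$ are formed in the same way from the eigenvectors of $\hat{\mathbf\Sigma}$ and $\mathbf\Sigma^\circ$ with indices in $\Delta_r$; ties are resolved in any measurable manner. Set

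$$
T=n\|\hat{\mathbf P}_r-\mathbf P_r\|_2^2,\qquad
T^\circ=n\|\mathbf P^\circ_r-\hat{\mathbf P}_r\|_2^2,\qquad
\gamma_\alpha^\circ=\inf\{\gamma>0:\mathbb P^\circ(T^\circ>\gamma)\le\alpha\}.
$$

The bootstrap confidence set misses $\mathbf P_r$ exactly when $T>\gamma^\circ_\alpha$.

Let $\Gamma_r$ be the diagonal matrix of order $d=m_r(p-m_r)$ with entries $2\mu_r\sigma_k/(\mu_r-\sigma_k)^2$, indexed by the pairs $j\in\Delta_r$, $k\notin\Delta_r$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$. The error bound in [2, Theorem 1] is

$$
\begin{aligned}
\diamond\overset{\rm def}{=}{}&\frac{\mathfrak m\operatorname{Tr}\Gamma_r}{\sqrt{\lambda_1\lambda_2}}\left(\sqrt{\frac{\ln n}n}+\sqrt{\frac{\ln p}n}\right)+\frac{\sum_{j>\mathfrak m}\lambda_j}{\sqrt{\lambda_1\lambda_2}}\\
&+\frac{m_r\operatorname{Tr}^3\mathbf\Sigma}{\bar g_r^3\sqrt{\lambda_1\lambda_2}}\left(\sqrt{\frac{\ln^3 n}n}+\sqrt{\frac{\ln^3 p}n}\right),
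\end{aligned}
$$

where $\lambda_{\mathfrak m}\ge\operatorname{Tr}\Gamma_r\,(\sqrt{\ln n}+\sqrt{\ln p})/\sqrt n\ge\lambda_{\mathfrak m+1}$. This expression presupposes that $\lambda_2>0$.

**Theorem 1.** *Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(0,\mathbf\Sigma)$, let the weights be i.i.d. $\mathcal N(1,1)$ and independent of the sample, and let $\lambda_2>0$. Then, for $n\ge2$ and $0<\alpha<1$,*

$$
|\alpha-\mathbb P(T>\gamma_\alpha^\circ)|\lesssim\diamond_*\overset{\rm def}{=}
\frac{\operatorname{Tr}\Gamma_r}{\sqrt{\lambda_1\lambda_2}}\,
\frac{\operatorname{Tr}\mathbf\Sigma}{\bar g_r}\sqrt{\frac{\ln^3n}{n}}. \tag{1}
$$

*Consequently, $|\alpha-\mathbb P(T>\gamma_\alpha^\circ)|\lesssim\diamond$ for every $n\ge1$.*

The last assertion is the theorem of [2]. To deduce it from (1), write $\mathbf P=\mathbf P_r$ and $\mathbf P^\perp=\mathbf I-\mathbf P$, and note that

$$
\bar g_r\le\operatorname{Tr}\mathbf\Sigma,\qquad
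2\sqrt{\lambda_1\lambda_2}\le\operatorname{Tr}\Gamma_r\le
\frac{2\operatorname{Tr}(\mathbf P\mathbf\Sigma)\operatorname{Tr}(\mathbf P^\perp\mathbf\Sigma)}{\bar g_r^2}\le\frac{\operatorname{Tr}^2\mathbf\Sigma}{2\bar g_r^2}. \tag{2}
$$

Thus $\diamond_*$ is at most half of the third term of $\diamond$. For $n=1$, that term exceeds $1$ by (2) and $p\ge2$, so there is nothing to prove. From now on, $n\ge2$.

The proof of (1) uses three lemmas. The first concerns the classical linear term of a perturbed projector,

$$
L(\mathbf E)\overset{\rm def}{=}\mathbf C\mathbf E\mathbf P+\mathbf P\mathbf E\mathbf C,\qquad
\mathbf C\overset{\rm def}{=}\sum_{s\ne r}\frac{\mathbf P_s}{\mu_r-\mu_s}.
$$

Related remainder bounds appear in [1, 3, 7]. We work directly with the eigenvalue equation, in the manner of Davis and Kahan [9].

**Lemma 1.** *Let $\mathbf E$ be symmetric with $\delta=\|\mathbf E\|_2/\bar g_r\le1/6$. Let $\tilde{\mathbf P}$ be the projector onto the span of the eigenvectors of $\mathbf\Sigma+\mathbf E$ with indices in $\Delta_r$. Then*

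$$
\|\tilde{\mathbf P}-\mathbf P-L(\mathbf E)\|_2\le12\,\delta\,\|L(\mathbf E)\|_2 .
$$

**Proof.** Put $\mathbf D=\tilde{\mathbf P}-\mathbf P$ and $\mathbf R=(\mathbf\Sigma+\mathbf E-\mu_r\mathbf I)\tilde{\mathbf P}$. By Weyl's inequality, adding $\mathbf E$ moves each ordered eigenvalue by at most $\|\mathbf E\|$, so $\|\mathbf R\|\le\|\mathbf E\|$. Since $\mathbf R=\tilde{\mathbf P}\mathbf R$, we have

$$
(\mu_r\mathbf I-\mathbf\Sigma)\tilde{\mathbf P}=\mathbf E\tilde{\mathbf P}-\tilde{\mathbf P}\mathbf R .
$$

Multiply on the left by $\mathbf C$ and use $\mathbf C(\mu_r\mathbf I-\mathbf\Sigma)=\mathbf P^\perp$, $\mathbf C\mathbf P=0$, and $\|\mathbf C\|\le1/\bar g_r$. This gives

$$
\mathbf P^\perp\mathbf D=\mathbf C\mathbf E\mathbf P+\mathbf H,\qquad
\mathbf H=\mathbf C\mathbf E\mathbf D-\mathbf C\mathbf D\mathbf R,\qquad
\|\mathbf H\|_2\le2\delta\|\mathbf D\|_2. \tag{3}
$$

Expanding $(\mathbf P+\mathbf D)^2=\mathbf P+\mathbf D$, we also get

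$$
\mathbf D+\mathbf D^2=\mathbf P^\perp\mathbf D+\mathbf D\mathbf P^\perp=L(\mathbf E)+\mathbf H+\mathbf H^\top. \tag{4}
$$

As $\operatorname{Tr}\mathbf D=0$, taking traces yields $\|\mathbf D\|_2^2=2\operatorname{Tr}(\mathbf P^\perp\tilde{\mathbf P})=2\|\mathbf P^\perp\mathbf D\|_2^2$. Moreover,

$$
\|L(\mathbf E)\|_2=\sqrt2\,\|\mathbf C\mathbf E\mathbf P\|_2\le\sqrt2\,\|\mathbf P^\perp\mathbf E\mathbf P\|_2/\bar g_r\le\delta .
$$

Hence (3) implies $\|\mathbf D\|_2\le\|L(\mathbf E)\|_2+2\sqrt2\,\delta\|\mathbf D\|_2$, and so $\|\mathbf D\|_2\le2\|L(\mathbf E)\|_2$. By (4),

$$
\|\mathbf D-L(\mathbf E)\|_2\le4\delta\|\mathbf D\|_2+\|\mathbf D\|_2^2\le12\,\delta\|L(\mathbf E)\|_2.\qquad\square
$$

Next we recall two standard facts. If $\Psi$ is a nonnegative quadratic form in a centered Gaussian vector, then

$$
\mathbb E\Psi^4\le105\,(\mathbb E\Psi)^4. \tag{5}
$$

This follows by diagonalizing $\Psi$ and applying Minkowski's inequality, since $105$ is the eighth moment of $\mathcal N(0,1)$.

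If $a_i$ are fixed vectors and $\theta_i$ are independent symmetric signs or independent standard normal variables, then

$$
\mathbb P\Big(\Big\|\sum_i\theta_ia_i\Big\|^2>4\ln n\sum_i\|a_i\|^2\Big)\le\frac{\sqrt2}n. \tag{6}
$$

Indeed, a coordinate $b_k$ of the sum with variance $v_k>0$ has even moments no larger than those of $\mathcal N(0,v_k)$, so $\mathbb E\exp(b_k^2/(4v_k))\le\sqrt2$. By convexity, $\mathbb E\exp\big(\sum b_k^2/(4\sum v_k)\big)\le\sqrt2$, and Markov's inequality gives (6).

The second lemma is a weak form of the Fuk–Nagaev inequality, which was applied to this problem in [7]. The usual symmetrization argument is enough to prove it.

**Lemma 2.** *Let $W_1,\dots,W_n$ be i.i.d. vectors in a Euclidean space with $\mathbb E\|W_1\|^4\le K^4$. Then, with probability at least $1-4/n$,*

$$
\Big\|\frac1n\sum_{i=1}^nW_i-\mathbb EW_1\Big\|\le8K\sqrt{\frac{\ln n}n}.
$$

**Proof.** We may assume $K>0$. Let $Z=n^{-1/2}\sum(W_i-\mathbb EW_1)$, and let $Z'$ be built from an independent copy $(W_i')$. We have $\mathbb E\|W_i-W_i'\|^2\le2K^2$ and $\mathbb E\|W_i-W_i'\|^4\le16K^4$. By Chebyshev's inequality, $n^{-1}\sum\|W_i-W_i'\|^2\le6K^2$ with probability at least $1-1/n$.

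Multiplying the differences $W_i-W_i'$ by independent symmetric signs preserves their joint law. Thus (6), applied conditionally on the differences, gives

$$
\mathbb P\big(\|Z-Z'\|>5K\sqrt{\ln n}\big)\le3/n .
$$

Finally, $\mathbb E\|Z'\|^2\le K^2$ implies $\mathbb P(\|Z'\|\le2K)\ge3/4$. Since $Z'$ is independent of $Z$ and $2\le3\sqrt{\ln n}$, we obtain $\frac34\,\mathbb P(\|Z\|>8K\sqrt{\ln n})\le3/n$. $\square$

We turn to the coupling. The range of $L$ lies in the span of the orthonormal matrices $(\mathbf u_j\mathbf u_k^\top+\mathbf u_k\mathbf u_j^\top)/\sqrt2$, $j\in\Delta_r$, $k\notin\Delta_r$. Identify this span isometrically with $\mathbb R^d$. Then $V_i\overset{\rm def}{=}L(X_iX_i^\top)$ has coordinates

$$
\frac{\sqrt2\,\langle X_i,\mathbf u_j\rangle\langle X_i,\mathbf u_k\rangle}{\mu_r-\sigma_k}.
$$

In particular, $V_i$ is bilinear in the independent Gaussian vectors $\mathbf PX_i$ and $\mathbf P^\perp X_i$, and $\mathbb EV_iV_i^\top=\Gamma_r$. Because $L(\mathbf\Sigma)=0$, the linearized statistics are

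$$
S\overset{\rm def}{=}\sqrt n\,L(\hat{\mathbf\Sigma}-\mathbf\Sigma)=\frac1{\sqrt n}\sum_{i=1}^nV_i,\qquad
S^\circ\overset{\rm def}{=}\sqrt n\,L(\mathbf\Sigma^\circ-\hat{\mathbf\Sigma})=\frac1{\sqrt n}\sum_{i=1}^n(w_i-1)V_i .
$$

Both are conditionally Gaussian, a fact already exploited in [1, 3], and representing such vectors through a standard normal one is a familiar device. The simplification comes from reversing the conditioning at the end of the next proof.

**Lemma 3.** *On an extension of the probability space, there are standard normal vectors $\zeta,\zeta^\circ\in\mathbb R^d$, with $\zeta^\circ$ independent of $\mathbf X$, such that $Q=\zeta^\top\Gamma_r\zeta$ and $Q^\circ=\zeta^{\circ\top}\Gamma_r\zeta^\circ$ satisfy*

$$
\big|\|S\|^2-Q\big|\lesssim Q\sqrt{\frac{\ln n}n},\qquad
\big|\|S^\circ\|^2-Q^\circ\big|\lesssim Q^\circ\sqrt{\frac{\ln n}n} \tag{7}
$$

*with probability at least $1-8/n$.*

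**Proof.** Put $\mathbf A_i=\mathbb E(V_iV_i^\top\,|\,\mathbf PX_i)$ and $\mathbf A_i^\circ=V_iV_i^\top$. Each sequence is i.i.d. with mean $\Gamma_r$. Fix $z\in\mathbb R^d$. Given $\mathbf PX_i$, the variable $\langle V_i,z\rangle$ is centered normal with variance $z^\top\mathbf A_iz$, and this variance is a nonnegative quadratic form in $\mathbf PX_i$. By (5),

$$
\mathbb E(z^\top\mathbf A_i^\circ z)^4=105\,\mathbb E(z^\top\mathbf A_iz)^4\le105^2\,(z^\top\Gamma_rz)^4. \tag{8}
$$

Given $\mathbf P\mathbf X$, the vector $S$ has the law $\mathcal N(0,\mathbf A)$ with $\mathbf A=n^{-1}\sum\mathbf A_i$. Let $\zeta$ be the sum of $(\mathbf A^{1/2})^+S$, where $+$ denotes the pseudoinverse, and the projection onto $\ker\mathbf A$ of an auxiliary independent standard normal vector. Then $S=\mathbf A^{1/2}\zeta$ almost surely. The conditional law of $\zeta$ is $\mathcal N(0,\mathbf I)$, so $\zeta$ is independent of $\mathbf P\mathbf X$.

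Likewise, given $\mathbf X$, the vector $S^\circ$ has the law $\mathcal N(0,\mathbf A^\circ)$ with $\mathbf A^\circ=n^{-1}\sum\mathbf A_i^\circ$. The same construction gives $S^\circ=(\mathbf A^\circ)^{1/2}\zeta^\circ$ with $\zeta^\circ$ standard normal and independent of $\mathbf X$. Thus

$$
\|S\|^2=\frac1n\sum_{i=1}^n\zeta^\top\mathbf A_i\zeta,\qquad
\|S^\circ\|^2=\frac1n\sum_{i=1}^n\zeta^{\circ\top}\mathbf A^\circ_i\zeta^\circ .
$$

Now condition on $\zeta$ in the first sum and on $\zeta^\circ$ in the second. By the independence just established, the summands become i.i.d. real variables with means $Q$ and $Q^\circ$, respectively. By (8), Lemma 2 applies with $K=\sqrt{105}\,Q$ and $K=\sqrt{105}\,Q^\circ$. So each inequality in (7) fails with probability at most $4/n$. $\square$

**Proof of Theorem 1.** Put

$$
\rho=\frac{\operatorname{Tr}\mathbf\Sigma}{\bar g_r}\sqrt{\frac{\ln n}n},\qquad M=\operatorname{Tr}\Gamma_r\,\ln n,
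$$

so that $\diamond_*=\rho M/\sqrt{\lambda_1\lambda_2}$. By (2), $\sqrt{(\ln n)/n}\le\rho\le\diamond_*$. We may therefore assume that $\rho$ is below a small absolute constant, since otherwise (1) is trivial.

Under $\mathbb P$, each of the sequences $X_iX_i^\top$ and $w_iX_iX_i^\top$ is i.i.d. with mean $\mathbf\Sigma$. By (5) with $\Psi=\|X_i\|^2$, Lemma 2 applies to both in the Frobenius norm with $K\lesssim\operatorname{Tr}\mathbf\Sigma$. Also apply (6) to $\Gamma_r^{1/2}\zeta$ and $\Gamma_r^{1/2}\zeta^\circ$. Together with Lemma 3, this gives an event $\Omega$ with $\mathbb P(\Omega^c)\le19/n$ on which (7) holds and

$$
\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_2+\|\mathbf\Sigma^\circ-\mathbf\Sigma\|_2\lesssim\rho\,\bar g_r,\qquad \max(Q,Q^\circ)\le4M .
$$

In particular, $\|S\|+\|S^\circ\|\lesssim\sqrt M$ on $\Omega$. Lemma 1 with $\mathbf E=\hat{\mathbf\Sigma}-\mathbf\Sigma$ and with $\mathbf E=\mathbf\Sigma^\circ-\mathbf\Sigma$ shows that, on $\Omega$,

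$$
\|\sqrt n(\hat{\mathbf P}_r-\mathbf P)-S\|_2\lesssim\rho\sqrt M,\qquad
\|\sqrt n(\mathbf P^\circ_r-\mathbf P)-S-S^\circ\|_2\lesssim\rho\sqrt M .
$$

By subtraction, the same bound holds for $\sqrt n(\mathbf P_r^\circ-\hat{\mathbf P}_r)-S^\circ$. Passing to squared norms and using (7), we find that

$$
|T-Q|\le h,\qquad|T^\circ-Q^\circ|\le h\qquad\text{on }\Omega, \tag{9}
$$

where $h$ is an absolute constant times $\rho M$.

It remains to pass to quantiles, which is a standard step (cf. [3, 10]). Let $F(x)=\mathbb P(Q>x)$. For $x\in\mathbb R$ and $t>0$, the set $\{y\in\mathbb R^2:x<\lambda_1y_1^2+\lambda_2y_2^2\le x+t\}$ has area at most $\pi t/\sqrt{\lambda_1\lambda_2}$. The standard normal density in the plane is at most $1/(2\pi)$. Conditioning on all coordinates of $\zeta$ except the two corresponding to $\lambda_1$ and $\lambda_2$, we recover the known bound (cf. [3, 4])

$$
0\le F(x)-F(x+t)\le\frac t{2\sqrt{\lambda_1\lambda_2}}. \tag{10}
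$$

Put $\varepsilon=h/(2\sqrt{\lambda_1\lambda_2})+n^{-1/2}$, so that $\varepsilon\lesssim\diamond_*$. By Markov's inequality, the event $\Omega'=\{\mathbb P^\circ(\Omega^c)\le n^{-1/2}\}$ has probability at least $1-19/\sqrt n$. Since $Q^\circ$ is independent of $\mathbf X$, we have $\mathbb P^\circ(Q^\circ>x)=F(x)$. Hence (9) and (10) give

$$
\sup_x|\mathbb P^\circ(T^\circ>x)-F(x)|\le\varepsilon\qquad\text{on }\Omega'.
$$

The probability $\mathbb P^\circ(T^\circ>x)$ is at most $\alpha$ for $x>\gamma_\alpha^\circ$ and exceeds $\alpha$ for $x<\gamma^\circ_\alpha$. As $F$ is continuous, $|F(\gamma_\alpha^\circ)-\alpha|\le\varepsilon$ on $\Omega'$. Also, $|F(T)-F(Q)|\le\varepsilon$ on $\Omega$ by (9) and (10). Since $F$ is nonincreasing, on $\Omega\cap\Omega'$ we have

$$
F(Q)<\alpha-2\varepsilon\quad\Longrightarrow\quad T>\gamma_\alpha^\circ\quad\Longrightarrow\quad F(Q)\le\alpha+2\varepsilon .
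$$

The variable $F(Q)$ is uniform on $[0,1]$. Therefore

$$
|\alpha-\mathbb P(T>\gamma_\alpha^\circ)|\le2\varepsilon+\frac{38}{\sqrt n}\lesssim\diamond_* .\qquad\square
$$

Finally, the proof uses $\sqrt{\lambda_1\lambda_2}$ only through (10) and the fact that it does not exceed $\operatorname{Tr}\Gamma_r$. By [4, Theorem 2.6], the density of $Q$ is at most an absolute constant times $(\Lambda_1\Lambda_2)^{-1/2}$, where $\Lambda_k^2=\sum_{j\ge k}\lambda_j^2$. If this result is used in place of (10), the same argument gives (1) with $\sqrt{\lambda_1\lambda_2}$ replaced by $\sqrt{\Lambda_1\Lambda_2}$, which is at least as large.
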